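# A RANDOMIZED GENERALIZED CUTTING PLANE METHOD FOR MINIMUM TYPE SUBGRADIENTS WITH UNBOUNDED SLOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doagooei and Tammer proved that an inexact cutting plane method with minimum type subgradients terminates if the slopes of the subgradients are uniformly bounded. We remove this hypothesis for a variant that takes its cuts at random points around the trial point and stops only with a certified $\sigma$-minimizer. We assume that subgradients are given measurably at almost every point and that the subproblems are solved globally up to a tolerance. We find a necessary and sufficient condition for almost sure termination at every accuracy. It holds whenever the slope $K(x)$ satisfies $\operatorname{ess\,inf}_x K(x)\|x-z\|=0$ for every feasible $z$. On a fixed convex body in $\mathbb R^n$, the expected number of iterations is $O\big(1+\int K^n(f-\inf f+\sigma)^{-n}\big)$. On the cube, for fixed $n$ and small $\sigma$, this gives the optimal order $\sigma^{-n}$ of oracle calls when $K$ lies in a ball of $L^p$ with $n\le p<\infty$. Deterministic methods need order $\sigma^{-np/(p-n)}$ calls if $p>n$ and exponentially many if $p=n$. If $p<n$, no method solves all instances.

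*2020 Mathematics Subject Classification.* 90C26, 68Q25, 68W20.

*Key words and phrases.* Cutting plane method, minimum type subgradient, degree-one calm function, abstract convexity, randomized algorithm, oracle complexity.

## 1. Introduction

A cutting plane method replaces the objective function by the maximum of finitely many minorants, minimizes this model, and adds a minorant at the point found. Abstract convexity carries the scheme over to nonconvex problems [15, 17]. Piyavskii's algorithm [16] and the cutting angle method [1, 3] are well-known examples. The classical convergence proof uses equicontinuity of the minorants, so that each cut removes a neighborhood of a definite size.

Doagooei and Tammer [6] applied the scheme to continuous degree-one calm functions. Their cuts are minima of $n+1$ affine functions, and their subproblems are smoothed and solved inexactly. Their main result [6, Theorem 4.4] gives finite termination when the slopes of all cuts have a common bound. However, cuts with a common bound exist at all points only if the objective function is Lipschitz. For other calm functions, the hypothesis depends on which points the method happens to visit.

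The sharpest complexity results known to us also use a uniform constant. For an $L$-Lipschitz function $f$ with minimum $f^*$, Bachoc, Cesari and Gerchinovitz [2] certify a $\sigma$-minimizer with $O\big(L^n\int(f-f^*+\sigma)^{-n}\big)$ evaluations. This extends a univariate result of Hansen, Jaumard and Lu [9]; see [4] for Piyavskii's algorithm. Zhao [21] recently proved that this order is exact on the cube when the Lipschitz constant of $f$ is smaller than $L$, even for randomized methods. The point-dependent constants in [7, Remark 3.5] are dominated by a global one. The method of [20] for continuous functions needs quantitative information on their uniform continuity, and the randomized methods of [12] are analyzed for Lipschitz functions.

In this paper the slopes may be unbounded, and the method knows nothing about them in advance. We keep the cuts and subproblems of [6] and make two changes: the cuts are taken at random points around the trial point, and the stopping test compares an upper and a lower bound. For a measurable choice of cuts on a compact set, we characterize when this method terminates almost surely at every accuracy. We also bound its expected number of iterations. On a convex body, the constant $L$ of [2] is replaced by the pointwise slope $K(x)$ under the integral sign. Thus $K\in L^n$ already gives the Lipschitz order $\sigma^{-n}$.

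On the cube we show that the exponent $n$ cannot be lowered and that randomization is necessary, in contrast with the Lipschitz case [21]. We count iterations and oracle calls, not the work spent on the subproblems. Our constants grow at least exponentially with $n$.

Section 2 fixes the setting, and Section 3 describes the method. Section 4 contains the main theorem and an application to Sobolev functions. Section 5 gives the lower bounds and an example.

## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^n$, $\|\cdot\|_1$ for its dual norm, and $B(z,t)$ for the closed ball. Let $C\subset\mathbb R^n$ be nonempty and compact, let $f:C\to\mathbb R$ be bounded below, and put $f^*:=\inf_C f$. A point $x\in C$ is a *$\sigma$-minimizer* if $f(x)\le f^*+\sigma$.

A *minimum type subgradient*, or *cut*, of $f$ at $x\in C$ is a function
$$h=\min_{1\le j\le n+1}\big(\langle a_j,\cdot\rangle+\alpha_j\big)\quad\text{with } h\le f \text{ on } C\text{ and } h(x)=f(x).$$
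Its *slope* is $\max_j\|a_j\|_1$, which is a Lipschitz constant of $h$. The slope is at least
$$\kappa_f(x):=\sup_{y\in C\setminus\{x\}}\frac{(f(x)-f(y))_+}{\|x-y\|}.$$
Since $f$ is bounded below, $\kappa_f(x)$ is finite exactly when $f$ is degree-one calm at $x$ relative to $C$.

At such a point a standard construction gives a cut (compare [3, 17]). Put
$$\gamma(v):=n\max\{v_1,\dots,v_n,-(v_1+\dots+v_n)\}.$$
The identity $-v_i=-\sum_jv_j+\sum_{j\ne i}v_j$ shows that $\gamma(v)\ge\|v\|$. Hence, for $\lambda\ge\kappa_f(x)$, the function $f(x)-\lambda\gamma(\cdot-x)$ is a cut of slope $n^2\lambda$. We call it the *simplex cut with parameter $\lambda$*.

Let $\psi$ be the maximum of $m$ cuts with coefficients $a_{ij},\alpha_{ij}$. For $\beta>0$, the smoothing of [19] used in [6] is
$$\Phi(y):=\frac1\beta\ln\sum_{i=1}^m\frac{n+1}{\sum_{j=1}^{n+1}\exp(-\beta\langle a_{ij},y\rangle-\beta\alpha_{ij})}.$$
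Comparing each sum with its largest term gives
$$\psi\le\Phi\le\psi+\frac{\ln(m(n+1))}{\beta}.\tag{2.1}$$

The algorithm GCPMwAU of [6] adds a cut at $x_k$, forms a smoothing $\Phi_k$ with error at most $\epsilon_k$, and takes an $\epsilon_k$-minimizer of $\Phi_k$ as $x_{k+1}$. It stops and returns $x_k$ when
$$|\Phi_k(x_{k+1})-\Phi_{k-1}(x_k)|\le\sigma-1/k.\tag{2.2}$$

**Theorem 2.1** ([6], Theorem 4.4)**.** *Let $f$ be continuous and degree-one calm. If $\epsilon_{k+1}\le\rho\epsilon_k$ for some $\rho\in(0,1)$ and the slopes of the generated cuts are uniformly bounded, then GCPMwAU stops after finitely many iterations.*

We fix a Borel probability measure $\mu$ on $C$ and numbers $D>0$ and $d\ge1$ such that
$$\mu(B(z,t))\ge(t/D)^d\qquad(z\in C,\ 0<t\le D).\tag{2.3}$$
Then $\mu$ has support $C$, and $\operatorname{diam}C\le D$.

For a convex body we take the normalized Lebesgue measure, $d=n$ and $D=\operatorname{diam}C$. Here (2.3) holds because $z+(t/D)(C-z)\subset C\cap B(z,t)$.

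Every compact set carries a suitable measure with $d=n$. Indeed, enclose $C$ in a cube of side $s$, and let $\pi$ be a Borel nearest point map from the cube to $C$. Since $\|\pi(u)-z\|\le2\|u-z\|$ for $z\in C$, the image of the uniform distribution under $\pi$ satisfies (2.3) with $D=2s$.

An *instance* consists of a Borel function $f$ as above, a Borel set $X\subset C$ with $\mu(X)=1$, and a cut $h_x$ at every $x\in X$ whose coefficients are Borel functions of $x$. An oracle call at $x$ returns $f(x)$ and $h_x$. We denote the slope of $h_x$ by $K(x)$, so that
$$h_x(y)\ge f(x)-K(x)\|y-x\|\qquad(x\in X,\ y\in C).\tag{2.4}$$
Continuity of $f$ is not required. Essential infima and suprema refer to $\mu$.

## 3. Randomized generalized cutting plane method

In this section we describe the method and explain why it differs from GCPMwAU. Hierarchical cells are familiar from Lipschitz optimization [2, 13], and restarts with growing budgets from the theory of Las Vegas algorithms [11]. Here the cells only determine how far the trial point is perturbed.

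A *cell of level* $j\ge0$ is a cube $D2^{-j}(m+[0,1)^n)$, $m\in\mathbb Z^n$, that meets $C$. Let $\mathcal D_j$ be the set of these cells, so that $|\mathcal D_j|\le(2^j+1)^n$. For $Q\in\mathcal D_j$, let $\hat Q$ be the union of $Q$ and its $3^n-1$ neighbors in the same grid. Then $\hat Q\supset B(y,D2^{-j})$ for $y\in Q$, and we have
$$\mu(\hat Q)\ge2^{-jd},\qquad \|x-y\|\le2D2^{-j}\ \ (x\in\hat Q,\ y\in Q),\qquad\sum_{Q\in\mathcal D_j}\mathbf 1_{\hat Q}\le3^n.\tag{3.1}$$
Let $\mu_Q$ be $\mu$ conditioned on $\hat Q$. For cells of level $0$ we have $\mu_Q=\mu$.

**Algorithm 1. Randomized generalized cutting plane method (RGCPM)**

**Step 0.** Fix $\sigma>0$ and tolerances $0<\epsilon_k\le\bar\epsilon\le\sigma/4$. Draw $x_0$ from $\mu$. Put $S_1:=\{x_0\}$ and $k:=1$.

**Step 1.** Let $\psi_k:=\max_{x\in S_k}h_x$. By (2.1), choose a smoothing with $\psi_k\le\Phi_k\le\psi_k+\epsilon_k$. Find $y_k\in C$ with $\Phi_k(y_k)\le\min_C\Phi_k+\epsilon_k$.

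**Step 2.** Put $U_k:=\min_{S_k}f$ and $L_k:=\Phi_k(y_k)-2\epsilon_k$. If $U_k-L_k\le\sigma$, stop and return a point of $S_k$ with value $U_k$.

**Step 3.** If $k\in\{1,2,4,8,\dots\}$, declare all cells unmarked. Let $Q_k$ be the largest unmarked cell containing $y_k$. Mark it and draw $x_k$ from $\mu_{Q_k}$.

**Step 4.** Draw a level $j\ge0$ with probability $\frac1{(j+1)(j+2)}$. Draw $x_k'$ from $\mu_Q$, where $Q\in\mathcal D_j$ contains $y_k$. Put $S_{k+1}:=S_k\cup\{x_k,x_k'\}$, increase $k$ by one, and go to Step 1.

The choices in Step 1 may be arbitrary measurable functions of the past. All drawn points lie in $X$ almost surely, and we disregard the exceptional null event. An iteration is *completed* if it reaches Steps 3 and 4. Let $N\le\infty$ be the number of completed iterations. The method makes $2N+1$ oracle calls.

**Remark 3.1.** The test (2.2) does not certify accuracy. The minima of the models are nondecreasing and at most $f^*$, so they converge. If $\epsilon_k\to0$, then (2.2) is eventually satisfied whatever the slopes are, but this may happen too early.

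For example, let $C=[-1,1]$, $f(x)=\min\{0,10x\}$, $h_x=f(x)-10|\cdot-x|$, $\sigma=2$, $\epsilon_k\le1/4$ and $x_0=0$. Then $x_1=1$ minimizes $\Phi_0$, and the first two models both have minimum $-10$. So GCPMwAU returns $x_1$, although $f(x_1)-f^*=10$. For $f=0$ the same run occurs, and $\Phi_0(x_1)$ misses $f^*$ by more than $9$. We therefore study termination under the test of Step 2.

**Remark 3.2.** Without some uniformity of the cuts, the unperturbed method can fail even with exact subproblems. The statement quoted in [6, Theorem 3.1] must be read with such a hypothesis.

Let $C=[0,1]$, $f(x)=-x$, $x_0=1$ and $h_0(y)=y-2$. For $k\ge1$, use the cut $h_k=f(x_k)-2^{k+5}|\cdot-x_k|$. The sets $\{y\in C:h_k(y)>h_0(y)\}$ have total length at most $1/8$. Hence every model agrees with $h_0$ somewhere in $[0,1/4]$, and all its minimizers lie in that interval. The only minimizer of $f$ is $1$.

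## 4. Termination of the method and complexity analysis

Termination will be governed by the *essential gap*
$$\Gamma:=\operatorname{ess\,inf}f-\inf_{z\in C}\underline f(z),\qquad\text{where }\ \underline f(z):=\operatorname*{ess\,sup}_x h_x(z).$$
Since $\underline f\le f$, we have $\Gamma\ge0$. The number of iterations will be governed by the *slope ratio*
$$w(x):=\frac{4DK(x)}{\max\{f(x)-f^*,\sigma\}}.$$
With $\theta:=2^{-d-3}3^{-n}$ and $\inf\emptyset=\infty$, put
$$T:=\inf\{t\ge1:\ t^d\mu\{w\ge t\}\le\theta\},\qquad I(w):=\int_C\min\{w,T\}^d\,d\mu.\tag{4.1}$$
If $T=\infty$, then $\mu\{w\ge t\}>\theta t^{-d}$ for all $t\ge1$, and so $I(w)=\infty$. Thus $I(w)$ is finite exactly when $T$ is.

We say that $x$ *closes* a cell $Q\in\mathcal D_j$ if $x\in\hat Q\cap X$ and $w(x)<2^j$. Two lemmas prepare the main theorem.

**Lemma 4.1.** *In every iteration $k$ of RGCPM the following hold.*

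(i) *$L_k\le\min_C\psi_k\le f^*$ and $\psi_k(y_k)\le L_k+2\epsilon_k$.*

(ii) *If the iteration is completed, then no point of $S_k$ closes a cell containing $y_k$.*

*Proof.* Step 1 gives $\psi_k(y_k)\le\Phi_k(y_k)\le\min_C\psi_k+2\epsilon_k$. Together with $\psi_k\le f$, this proves (i).

For (ii), let $y_k\in Q\in\mathcal D_j$ and $x\in S_k\cap\hat Q$. The stopping test failed, so $f(x)-L_k>\sigma$. By (i), also $f(x)-L_k\ge f(x)-f^*$. Now (3.1), (2.4) and (i) yield
$$2D2^{-j}K(x)\ge f(x)-h_x(y_k)\ge f(x)-L_k-\frac\sigma2\ge\frac12\max\{f(x)-f^*,\sigma\}.$$
This says that $w(x)\ge2^j$. □

For $r\ge0$, *round $r$* consists of the iterations $2^r\le k<2^{r+1}$. We generate in advance independent points $\xi_{r,Q}$ with laws $\mu_Q$, one for each round and each cell, independently of Steps 0 and 4. In round $r$ we then use $x_k:=\xi_{r,Q_k}$. The pair $(r,Q_k)$ is determined by the past and is never repeated, so this does not change the law of the run. Let $Z_{r,j}$ be the number of cells $Q\in\mathcal D_j$ that are not closed by $\xi_{r,Q}$.

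**Lemma 4.2.** *For all integers $r,j,J\ge0$ the following hold.*

(i) *$\mathbb EZ_{r,j}\le3^n2^{jd}\mu\{w\ge2^j\}$.*

(ii) *If $Z_{r,J}=0$, then at most $2^n\big(1+\sum_{j<J}Z_{r,j}\big)$ iterations of round $r$ are completed.*

*Proof.* We have
$$\mathbb EZ_{r,j}=\sum_{Q\in\mathcal D_j}\frac{\mu(\hat Q\cap\{w\ge2^j\})}{\mu(\hat Q)},$$
so (i) follows from (3.1).

Each completed iteration of round $r$ marks a different cell. When $Q_k$ is marked, every larger cell $Q\supset Q_k$ has already been marked in this round. Hence $\xi_{r,Q}\in S_k$, and by Lemma 4.1(ii) this point does not close $Q$.

It follows that at most $2^nZ_{r,j}$ cells of level $j+1$ are marked in the round. If $Z_{r,J}=0$, it also follows that no cell of level greater than $J$ is marked. Since $|\mathcal D_0|\le2^n$, we obtain (ii). □

We can now prove the main result.

**Theorem 4.3.** *Let $C$ be compact, let $\mu$ satisfy (2.3), and run RGCPM on any instance with $0<\epsilon_k\le\bar\epsilon\le\sigma/4$. If the method stops, it returns a $\sigma$-minimizer. Moreover:*

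(i) *If $\Gamma<\sigma-2\bar\epsilon$, then $\mathbb P(N>k)$ decays geometrically in $k$. If $\Gamma>\sigma$, then $N=\infty$ almost surely. Hence RGCPM stops almost surely for every $\sigma>0$ if and only if $\Gamma=0$.*

(ii) *We have $\Gamma=0$ whenever*
$$\operatorname*{ess\,inf}_x K(x)\|x-z\|=0\quad\text{for every }z\in C.\tag{4.2}$$

(iii) *We have $\mathbb EN\le96\cdot6^n\,(1+I(w))$. In particular,*
$$\mathbb EN\le96\cdot6^n\left(1+\int_C\Big(\frac{8DK(x)}{f(x)-f^*+\sigma}\Big)^d\,d\mu(x)\right).\tag{4.3}$$

(iv) *Let $\mathcal P$ be a finite family of cells covering $C$. For $Q\in\mathcal P$, let $j_Q$ be its level and suppose that $q_Q:=\mu_Q\{w<2^{j_Q}\}>0$. Then*
$$\mathbb EN\le\sum_{Q\in\mathcal P}\frac{(j_Q+1)(j_Q+2)}{q_Q}.$$

(v) *In every run whose cuts all have slope at most $M$, we have $N\le6\,(2+16DM/\sigma)^n$.*

*Proof.* At termination, $U_k\le L_k+\sigma\le f^*+\sigma$ by Lemma 4.1(i).

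(i) Suppose that $\Gamma<\sigma-2\bar\epsilon$. Choose $\eta>0$ with $\Gamma+2\eta+2\bar\epsilon\le\sigma$, and put $\ell:=\inf_C\underline f-\eta$. For each $z\in C$, the set $\{x:h_x(z)>\ell\}$ has positive measure. Hence there is $\delta_z>0$ such that
$$G_z:=\{x\in X:\ h_x(z)-\delta_zK(x)>\ell\}$$
has positive measure. For $x\in G_z$ we have $h_x>\ell$ on $B(z,\delta_z)$. By compactness, finitely many of these balls cover $C$. Let $G_1,\dots,G_m$ be the corresponding sets. The set $G_0:=\{f<\operatorname{ess\,inf}f+\eta\}$ also has positive measure.

If $S_k$ meets each of $G_0,\dots,G_m$, then $\psi_k>\ell$ on $C$, and Lemma 4.1(i) gives
$$U_k-L_k\le\operatorname{ess\,inf}f+\eta-\ell+2\bar\epsilon\le\sigma.$$
So the method stops. Step 4 chooses level $0$ with probability $1/2$. In every completed iteration, therefore, $x_k'\in G_i$ with conditional probability at least $\mu(G_i)/2$. Consequently
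$$\mathbb P(N>k)\le\sum_{i=0}^m\big(1-\mu(G_i)/2\big)^k.$$

Now suppose that $\Gamma>\sigma$, and choose $z$ with $\operatorname{ess\,inf}f-\underline f(z)>\sigma$. All sampling laws are absolutely continuous with respect to $\mu$. Almost surely, then, every drawn point $x$ satisfies $f(x)\ge\operatorname{ess\,inf}f$ and $h_x(z)\le\underline f(z)$. Thus $U_k-L_k\ge U_k-\psi_k(z)>\sigma$ for all $k$. The last assertion of (i) follows because $\sigma-2\bar\epsilon>0$.

(ii) Let $z\in C$ and $\eta>0$. By (4.2) and (2.4), we have $h_x(z)\ge\operatorname{ess\,inf}f-\eta$ on a set of positive measure. Hence $\underline f(z)\ge\operatorname{ess\,inf}f$ for every $z$, and $\Gamma=0$.

(iii) We may assume that $T<\infty$. Let $t\ge1$ satisfy $t^d\mu\{w\ge t\}\le\theta$, and put $J:=\lceil\log_2t\rceil$. By Lemma 4.2(i),
$$\mathbb P(Z_{r,J}\ge1)\le3^n(2t)^d\mu\{w\ge t\}\le\tfrac18.$$
Since $2^j<t$ for $j<J$ and $d\ge1$, summing a geometric series gives
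$$\sum_{0\le j<J}2^{jd}\,\mathbf 1_{\{w\ge2^j\}}\le2\min\{w,t\}^d.$$
Therefore $V_r:=2^n\big(1+\sum_{j<J}Z_{r,j}\big)$ satisfies
$$\mathbb EV_r\le A:=2\cdot6^n\Big(1+\int_C\min\{w,t\}^d\,d\mu\Big).$$

The events $E_r:=\{Z_{r,J}\ge1\}\cup\{V_r\ge8A\}$ are independent. By Markov's inequality, each has probability at most $1/4$. Choose the integer $s$ with $8A\le2^s<16A$. By Lemma 4.2(ii), all $2^r$ iterations of a round $r\ge s$ can be completed only on $E_r$. Hence round $s+i$ is reached with probability at most $4^{-i}$, and
$$\mathbb EN\le2^s+\sum_{i\ge0}2^{s+i}4^{-i}=3\cdot2^s\le48A.$$
Letting $t$ tend to $T$ through admissible values proves the first bound. Inequality (4.3) follows from $I(w)\le\int w^d\,d\mu$ and $\max\{a,\sigma\}\ge(a+\sigma)/2$.

(iv) Let $N_Q$ count the completed iterations with $y_k\in Q$. In each of them, $x_k'$ closes $Q$ with conditional probability at least $q_Q/((j_Q+1)(j_Q+2))$. By Lemma 4.1(ii), this happens in at most one of them. Taking expectations gives $\mathbb EN_Q\le(j_Q+1)(j_Q+2)/q_Q$. Finally, $N\le\sum_{Q\in\mathcal P}N_Q$.

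(v) Let $J\ge0$ be the least integer with $2^J>4DM/\sigma$, so that $2^J\le1+8DM/\sigma$. A marked cell of level $J$ is closed by the point drawn for it. By Lemma 4.1(ii), no cell of higher level is ever marked.

The number of cells of level at most $J$ does not exceed $H:=2\cdot2^{(J+1)n}$. So at most $H$ iterations are completed in any round. The method therefore stops no later than in the first round $r$ with $2^r>H$, and $N\le2^r+H\le3H$. □

Part (v) covers the hypothesis of Theorem 2.1, with a certified output and with tolerances that need not tend to zero. Part (iii) gives $\mathbb EN<\infty$ for every $\sigma$ as soon as $\liminf_{t\to\infty}t^d\mu\{K\ge t\}=0$. If $K\in L^d(\mu)$, it gives $\mathbb EN=O(\sigma^{-d})$ as $\sigma\to0$.

When the cuts are not much steeper than necessary, these conditions follow from properties of $f$ alone.

**Corollary 4.4.** *Let $C=[0,1]^n$ with Lebesgue measure, and let $f$ be continuous. In each case below, $\kappa_f$ is finite almost everywhere, and the conclusion holds for every instance with $K\le b(1+\kappa_f)$ almost everywhere, where $b>0$ is a constant.*

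(i) *If $f\in W^{1,p}((0,1)^n)$ with $n<p<\infty$, then*
$$\mathbb EN\le c_{n,p}\Big(1+\frac{b(1+\|\nabla f\|_{L^p})}{\sigma}\Big)^n.$$

(ii) *Suppose that $f$ extends to $\mathbb R^n$ so that $(\operatorname{osc}_Bf)^n\le\int_Bg$ for some nonnegative $g\in L^1(\mathbb R^n)$ and all Euclidean balls $B$. Then $\mathbb EN<\infty$ for every $\sigma>0$.*

*Proof.* For integrable $g\ge0$, the Hardy–Littlewood maximal function satisfies
$$t\,|\{\mathcal Mg>t\}|\le c_n\int_{\{g>t/2\}}g;\tag{4.4}$$
see [18, Chapter I].

(i) Any two points $x\ne y$ of $C$ lie in a subcube $R\subset C$ of side $s=\|x-y\|$. Morrey's inequality [5, proof of Theorem 9.12] gives $\operatorname{osc}_Rf\le c\,s^{1-n/p}\|\nabla f\|_{L^p(R)}$. Hence $\kappa_f^p\le c\,\mathcal M(|\nabla f|^p\mathbf 1_C)$. By (4.4), $\mu\{\kappa_f>t\}\le c\,t^{-p}\|\nabla f\|_{L^p}^p$. Since $p>n$, integration yields $\|\kappa_f\|_{L^n}\le c\|\nabla f\|_{L^p}$. Now apply (4.3).

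(ii) Here $\kappa_f^n\le c\,\mathcal Mg$. By (4.4), $t^n\mu\{\kappa_f\ge t\}\to0$ as $t\to\infty$. The same then holds for $w$, so $T<\infty$ and Theorem 4.3(iii) applies. □

By a theorem of Kauhanen, Koskela and Malý [10], the hypothesis of (ii) holds for every continuous function on $\mathbb R^n$ whose weak gradient lies in the Lorentz space $L^{n,1}$.

## 5. Sharpness of the results

We first observe that (4.2) is the weakest condition on the slopes alone that forces $\Gamma=0$.

**Proposition 5.1.** *If a Borel function $K:C\to[0,\infty)$ violates (4.2), then some instance with slope function $K$ has $\Gamma>0$.*

*Proof.* Suppose that $K(x)\|x-z\|\ge\delta>0$ almost everywhere. Take $f=0$ and the simplex cuts with parameters $K(x)/n^2$. Then $\underline f(z)\le-\delta/n^2$. □

We now turn to arbitrary methods. Until Example 5.5, let $C=[0,1]^n$ with Lebesgue measure, so that $d=n$ and $D=1$. All instances will have $X=C$.

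A *method* chooses each query point as a measurable function of the previous answers and, if it is randomized, of a random seed. When it stops, it returns a point of $C$, which need not have been queried.

Let $\mathcal F_p(M)$ be the class of instances in which $f$ is Lipschitz, with no prescribed constant, and $\|K\|_{L^p}\le M$. All these objective functions are continuous and calm, as in [6]. We compare two quantities, for methods that may depend on $p$, $M$ and $\sigma$:

- $N^{\rm det}$ is the least worst-case number of calls of a deterministic method that returns a $\sigma$-minimizer on every instance of $\mathcal F_p(M)$.
- $N^{\rm ran}$ is the infimum of the worst-case expected number of calls over randomized methods that, on every such instance, stop almost surely and succeed with probability at least $2/3$.

**Theorem 5.2.** *Let $1\le p<\infty$, and let $M/\sigma$ be sufficiently large in terms of $n$ and $p$. With positive constants depending only on $n$ and $p$, the following hold.*

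(i) *If $p\ge n$, then $N^{\rm ran}\asymp(M/\sigma)^n$. RGCPM attains this order without knowing $p$ or $M$.*

(ii) *If $p<n$, then every method that stops almost surely on all of $\mathcal F_p(M)$ has arbitrarily small success probability on suitable instances of this class. Thus $N^{\rm ran}=\infty$.*

(iii) *If $p>n$, then $N^{\rm det}\asymp(M/\sigma)^{np/(p-n)}$. If $p=n$, then $N^{\rm det}\ge\exp(c(M/\sigma)^n)$.*

*Proof.* We use the classical device of hiding a narrow well [14]. For $z\in C$ and $0<\rho\le1/2$, put
$$g_{z,\rho}(x):=-\Big(1-\frac{\|x-z\|}\rho\Big)_+,\qquad k_{z,\rho}(x):=\frac1{\max\{\rho,\|x-z\|\}}.$$
The function $g_{z,\rho}$ is $1/\rho$-Lipschitz. If $s:=\|x-z\|\ge\rho$, then $g_{z,\rho}(x)=0$ and $-g_{z,\rho}(y)\le(1-\|y-z\|/s)_+\le\|x-y\|/s$. Hence
$$\kappa_{g_{z,\rho}}\le k_{z,\rho}.\tag{5.1}$$
Moreover, $\int_Ck_{z,\rho}^p\le2^n\rho^{n-p}+n2^n\int_\rho^1s^{n-1-p}\,ds$. For $p\ge n$ this gives
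$$\|k_{z,\rho}\|_{L^p}\le c\,\varphi(\rho),\qquad\varphi(\rho):=\begin{cases}(\ln(1/\rho))^{1/n},&p=n,\\ \rho^{n/p-1},&p>n.\end{cases}\tag{5.2}$$

(i) The upper bound follows from (4.3) and $\|K\|_{L^n}\le M$.

For the lower bound, put $\lambda:=M/n^2$ and $\rho:=2\sigma/\lambda$. The cube contains $m:=\lfloor1/(2\rho)\rfloor^n$ disjoint open balls of radius $\rho$. Consider $f=0$ and the functions $2\sigma g_{z,\rho}$, where $z$ ranges over the centers of these balls. Equip all of them with simplex cuts of parameter $\lambda$.

If the run on $f=0$ neither queries nor returns a point of the ball around $z$, then the run on $2\sigma g_{z,\rho}$ is identical and fails. So the run on $f=0$ visits each ball, by a query or by its output, with probability at least $2/3$. Its expected number of calls is at least $2m/3-1$.

(ii) For $\rho>0$, let $\mathcal I_{z,\rho}$ be the instance $f=2\sigma g_{z,\rho}$ with simplex parameters $2\sigma\lceil k_{z,\rho}(x)\rceil$. These are admissible by (5.1). Let $\mathcal I_{z,0}$ be the instance $f=0$ with parameter $2\sigma\lceil1/\|x-z\|\rceil$ at $x\ne z$ and parameter $0$ at $z$. All these instances satisfy
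$$K(x)\|x-z\|\le4n^2\sigma.$$
As $p<n$, they belong to $\mathcal F_p(M)$ when $M/\sigma$ is large.

Fix the seed. On $\mathcal I_{z,0}$, each answer is determined by the query point and one integer. Therefore all queries and outputs lie in a countable set that does not depend on $z$. By Fubini's theorem, there is a $z$ such that, almost surely, the run on $\mathcal I_{z,0}$ neither queries nor returns $z$.

This run is almost surely finite. Hence the probability that its queries and its output all avoid $B(z,\rho)$ tends to $1$ as $\rho\to0$. On that event the run on $\mathcal I_{z,\rho}$ is identical, and its output has value $0=f^*+2\sigma$.

(iii) Suppose that a deterministic method solves $\mathcal F_p(M)$ with at most $m\ge1$ calls. Put
$$\nu:=\lceil(m+2)^{1/n}\rceil,\qquad\rho:=\frac1{2\nu},\qquad\lambda:=\frac{2\sigma}\rho.$$
Answer its queries, up to $m$ of them, with the value $0$ and the simplex cut of parameter $\lambda$. Let $x_1,\dots,x_l$ be the distinct points so answered. Among $\nu^n$ disjoint open balls of radius $\rho$ in $C$, one contains neither an $x_i$ nor the output, if there is an output. Let $z$ be its center.

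For small $\eta>0$, choose $z_i\in C$ with $\|z_i-x_i\|=\eta$, and define
$$f:=\min\{2\sigma g_{z,\rho},\ \lambda\eta\,g_{z_1,\eta},\ \dots,\ \lambda\eta\,g_{z_l,\eta}\}.$$
This function is $\lambda$-Lipschitz. For small $\eta$ we have $f(x_i)=0$ and $f(z_i)\le-\lambda\eta$, so $\kappa_f(x_i)=\lambda$. Thus the simplex cuts with parameters $\kappa_f(x)$ reproduce all the answers.

The modulus $\kappa$ of a minimum is at most the maximum of the individual moduli. By (5.1),
$$\kappa_f\le2\sigma k_{z,\rho}+\lambda\eta\sum_ik_{z_i,\eta}.$$
Since $\eta\varphi(\eta)\to0$, estimate (5.2) lets us fix $\eta$ so small that $\lambda\eta<\sigma$ and $\|K\|_{L^p}\le c'\sigma\varphi(\rho)$, with $c'=c'(n,p)$.

If $c'\sigma\varphi(\rho)\le M$, then the instance lies in $\mathcal F_p(M)$, so the method stops within $m$ calls. But its output has value at least $-\lambda\eta>-\sigma=f^*+\sigma$, a contradiction. Therefore $\varphi(\rho)>M/(c'\sigma)$. As $1/\rho\le12m^{1/n}$, both lower bounds follow.

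For the upper bound when $p>n$, we use a standard chaining argument (compare [8]). Let $x\ne y$ in $C$ and put $t:=\|x-y\|$. By (2.3), for each $j\ge0$ there is $v_j\in C\cap B(x,2^{-j}t)$ with $K(v_j)\le M(2^{-j}t)^{-n/p}$. By (2.4),
$$f(v_0)-f(y)\le2tK(v_0),\qquad f(v_{j+1})-f(v_j)\le2^{1-j}tK(v_{j+1}).$$
Summing and using $f(v_j)\to f(x)$, we obtain $f(x)-f(y)\le cMt^{1-n/p}$. So the best point of a grid of mesh $(\sigma/(cM))^{p/(p-n)}$ is a $\sigma$-minimizer. □

The instances in (iii) use the flattest admissible simplex cut at every point, and they satisfy $\|\nabla f(x)\|_1\le\kappa_f(x)$ almost everywhere. Hence, on the functions with $\|\nabla f\|_{L^p}\le1$, $n<p<\infty$, equipped with these cuts, deterministic methods need at least of order $\sigma^{-np/(p-n)}$ calls. By Corollary 4.4, RGCPM needs $O(\sigma^{-n})$ calls in expectation.

Next we consider methods that cannot rely on a known bound for the slopes. Call a method *reliable* if, whatever its seed, it never returns a wrong answer on an instance with Lipschitz $f$ and bounded $K$. RGCPM is reliable. The following lemma adapts a known covering argument from Lipschitz optimization; see [21, Lemma 2].

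**Lemma 5.3.** *Suppose that a reliable method stops after querying $x_1,\dots,x_m$ and receiving at each $x_i$ the value $0$ and the simplex cut of parameter $\lambda_i>0$. Then the balls $B(x_i,2\sigma/\lambda_i)$ cover $C$.*

*Proof.* Otherwise the uncovered part of $C$ is nonempty and relatively open. It therefore contains a point $z$ different from the output. Choose $\rho\le1/2$ so small that $B(z,\rho)$ avoids the output and all $x_i$, and put $f:=2\sigma g_{z,\rho}$. By (5.1), $\kappa_f(x_i)\le2\sigma/\|x_i-z\|\le\lambda_i$. Use the parameter $\lambda_i$ at $x_i$ and $2\sigma/\rho$ elsewhere. On this instance the method performs the same run and returns a wrong answer. □

Part (i) of the next proposition shows that termination itself requires randomization. Part (ii) shows that $I(w)$ is the best possible bound in terms of the distribution of $\max\{w,1\}$, up to dimensional constants in the slopes and in the count.

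**Proposition 5.4.** (i) *Every reliable deterministic method runs forever on some instance with $f=0$ and $K=0$ almost everywhere.*

(ii) *Let $w:C\to[0,\infty)$ be Borel with $I(w)<\infty$. There is an instance with $f=0$, whose slope ratio is stochastically dominated by $768n^2\max\{w,1\}$, on which every reliable method needs at least $I(w)$ calls to stop.*

*Proof.* (i) Answer the $i$-th distinct query, $i\ge1$, with the value $0$ and the parameter $2^{i+3}\sigma$. The balls of Lemma 5.3 have total measure at most $1/2$, so the method never stops. Assign the parameter $0$ to all points that are never queried.

(ii) Let $T<\infty$ be given by (4.1). Since $\|x\|^n$ is uniformly distributed on $[0,1]$, there is a function $v:C\to[1,T]$ that is a nonincreasing function of $\|x\|$ and has the distribution of $\min\{\max\{w,1\},T\}$. Take $f=0$ with simplex parameters $192\sigma v(x)$. The slope ratio is then $768n^2v$, and the balls of Lemma 5.3 have radii $1/(96v(x_i))$.

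Put $R(t):=\mu\{v\ge t\}^{1/n}$. If $v(x)<t$, then $\|x\|\ge R(t)$. For $1\le t<T$, the definition of $T$ gives
$$R(t)^n\ge\mu\{w\ge t\}>\theta t^{-n}\ge(48t)^{-n}.$$
Letting $t$ decrease to $v(x)$, we find that $\|x\|\ge1/(48v(x))$ whenever $v(x)<T$.

Consequently, if $v(x_i)<t\le T$, then every point $y$ of the ball around $x_i$ satisfies $\|y\|\ge\|x_i\|/2\ge R(t)/2$. When the method stops, the set $\{y\in C:\|y\|<R(t)/2\}$ must therefore be covered by the balls with $v(x_i)\ge t$. Comparing volumes gives
$$2^{-n}\mu\{v\ge t\}\le\sum_{i:\,v(x_i)\ge t}(48v(x_i))^{-n}\qquad(0<t\le T).$$
Multiply by $nt^{n-1}$ and integrate over $(0,T]$. For a run with $m$ calls, this yields $2^{-n}\int v^n\,d\mu\le48^{-n}m$. Hence $m\ge\int v^n\,d\mu\ge I(w)$. □

We close with a family of calm functions that contains the one used for illustration in [6].

**Example 5.5.** Let $C=[-1,1]^n$ with normalized Lebesgue measure, let $0<\alpha<1$, and let $g$ be $L$-Lipschitz. Consider
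$$f(x):=g(x)+\sum_{i=1}^n|x_i|^\alpha.$$
For $s\ne0$ we have $|s|^\alpha-|t|^\alpha\le|s|^{\alpha-1}|s-t|$. So the simplex cuts with the unbounded parameters
$$\lambda(x):=L+\sum_{i:\,x_i\ne0}|x_i|^{\alpha-1}$$
are admissible.

If $(1-\alpha)n<1$, then $K\in L^n$, and (4.3) gives $\mathbb EN=O(\sigma^{-n})$ as $\sigma\to0$.

For the remaining $\alpha$ we use Theorem 4.3(iv). Let $Q$ be a cell of level $j$ and side $s=2^{1-j}$. Then $\hat Q\cap C$ is a box whose edges have length at least $s$. With $\mu_Q$-probability at least $1/2$, all coordinates of $x$ satisfy $|x_i|\ge s/(4n)$. For such $x$ we have $2^{-j}w(x)\le4n^2s\lambda(x)/\sigma\le cs^\alpha/\sigma$, where $c$ depends only on $n$, $\alpha$ and $L$. Taking $\mathcal P=\mathcal D_j$ for the least $j$ with $cs^\alpha<\sigma$, we obtain
$$\mathbb EN=O\big(\sigma^{-n/\alpha}\ln^2(1/\sigma)\big).$$

Finally, let $f(x)=\sqrt{|x|}$ on $[-1,1]$, as in [6, Example 4.6]. Here $\kappa_f(x)=|x|^{-1/2}$ for $x\ne0$, so no choice of cuts has bounded slopes on $C$. For the cuts above and $\sigma\le1$,
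$$\int_Cw\,d\mu=8\int_0^1\frac{dx}{\sqrt x\,\max\{\sqrt x,\sigma\}}=16\Big(1+\ln\frac1\sigma\Big).$$
By Theorem 4.3(iii), RGCPM certifies a $\sigma$-minimizer after $O(1+\ln(1/\sigma))$ iterations in expectation.
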